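# TWO SHORT PROOFS OF NAKAYAMA'S BOUND FOR THE MAXIMUM BALANCED FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

#### Abstract

Nakayama showed that the maximum balanced flow problem, with integral capacities and offsets and rational balancing rates, can be solved in $O(\max\{\log c^*, m\log\eta^*, nm\}\,T(n,m))$ time. Here $c^*$ is the largest capacity, $\eta^*$ is the largest denominator of a rate, and $T(n,m)$ is the time for one maximum flow computation with $n$ vertices and $m$ arcs. Arithmetic operations have unit cost. We give two short proofs, each relying only on the max-flow min-cut theorem. The first is a binary search followed by one division, with no parametric flow computation. The second makes no use of integrality and shows that $6m+3$ maximum flow computations suffice, even for real data. Both allow lower capacities and detect infeasibility.

## 1. Introduction

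The maximum balanced flow problem, due to Minoux [7], asks for a largest flow from a source to a sink in which no arc carries more than a prescribed share of the total. Nakayama [8] treated a general version with lower capacities and additive offsets. For integral capacities and offsets and rational shares, he obtained the running time

$$O\big(\max\{\log c^*,\ m\log\eta^*,\ nm\}\,T(n,m)\big). \tag{1}$$

His algorithm confines the optimal value to a very short interval by binary search, and then runs Dinic's algorithm with a symbolic parameter. Most of his proof controls the growth of coefficients through the successive layered networks.

Other approaches are known. Zimmermann [10, 11] developed a dual method for balanced flows and showed it to be strongly polynomial. Radzik [9] analysed the discrete Newton method for fractional problems. He obtained a logarithmic number of iterations for integral data, and $O(m)$ iterations for flow problems with fixed demands and capacities that increase linearly with the parameter. Dadush, Koh, Natura and Végh [1] added a look-ahead step to Newton's method. They obtained $O(m\log m)$ iterations for linear fractional problems in $m$ zero-one variables, using a lemma of Goemans on signed sums.

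The purpose of this paper is to prove (1) with less machinery. Section 2 gives a cut test, which is the usual reduction behind Hoffman's circulation theorem [5]. Either of the following arguments then completes the proof.

**The first argument** (Proposition 4) is the shorter. Once the search interval is small, the cut found at its upper end determines the optimum exactly. This removes the parametric phase of [8] and all its coefficient estimates. Unlike the Newton analyses, it needs no convergence inequality and works with any violated cut. Its ingredients are familiar, and the point is that they suffice. Ending a search by the spacing of fractions is classical [6], and Gupta and Zhu [4, Section 5] use the same final step for submodular line search.

**The second argument** (Propositions 5 and 6) gives the stronger bound $O(m\,T(n,m))$ for real data. The algorithm and its halving property are a variant of those in [1], arranged so that halving occurs in every round. The quantity being halved turns out to be a sum of *nonnegative* slacks of one optimal flow. Hence every round uses some constraint for the last time, and Goemans's lemma is not needed. The closest earlier counting arguments are Radzik's elimination of arcs [9] and the ring family argument of Goemans, Gupta and Jaillet [3]. We have not found this bound stated for the general problem, but we could not consult the text of [11] and claim no priority for the bound itself.

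## 2. The Maximum Balanced Flow Problem

Let $G=(V,A)$ be a directed graph with $n$ vertices, $m$ arcs, a source $s$ and a sink $t\ne s$. Each arc $a$ has real capacities $c_o(a),c^o(a)\ge0$, a balancing rate $\alpha(a)>0$ and an offset $\beta(a)\in\mathbf R$. For $f:A\to\mathbf R$, let $\partial f(v)$ be the outflow minus the inflow at $v$. Put $e(s)=1$, $e(t)=-1$ and $e(v)=0$ elsewhere. The problem is as follows.

$(P)$: Maximize $y\ge0$ subject to

$$\partial f=y\,e, \tag{2}$$

$$c_o(a)\le f(a),\qquad f(a)\le c^o(a),\qquad f(a)\le\alpha(a)y+\beta(a)\qquad(a\in A). \tag{3}$$

A solution $f$ is a *balanced flow of value $y$*. We call the $3m$ inequalities (3) the *constraints*. We may suppose that $c_o\le c^o$, since otherwise $(P)$ is infeasible. Put

$$c^*=\max_a c^o(a),\qquad b_o=\max\Big\{0,\ \max_a\frac{c_o(a)-\beta(a)}{\alpha(a)}\Big\}.$$

Every balanced flow has value in $[b_o,mc^*]$. If $(P)$ is feasible, it therefore has an optimal value $f^*$ by compactness.

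The bound (1) is stated under the following assumption.

**(R)** The functions $c_o,c^o,\beta$ are integral, $c^o>0$, and $\alpha(a)=\zeta(a)/\eta(a)$ with positive integers $\zeta(a),\eta(a)$.

Under (R), put $\eta^*=\max_a\eta(a)$ and $\theta=\prod_a\eta(a)$. We do not need the further assumptions $\alpha\le1$ and $\beta<c^o$ of [8].

As in [8], arithmetic operations have unit cost. We use the usual conventions that $G$ has no isolated vertices, $T(n,m)\ge m$, and $T(n+2,m+n)=O(T(n,m))$. The only result we quote is the following.

**THEOREM 1 [2].** *In a network with nonnegative capacities, the maximum flow value equals the minimum capacity of a cut separating the source from the sink. Such a cut can be found from a maximum flow in linear time.*

For any $S\subseteq V$, let $A^+(S)$ and $A^-(S)$ be the sets of arcs leaving and entering $S$. A function applied to a set denotes its sum over that set. For each $a\in A^+(S)$, choose one of the two upper bounds $u_a(x)=c^o(a)$ or $u_a(x)=\alpha(a)x+\beta(a)$. We call the affine function

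$$\ell(x)=\sum_{a\in A^+(S)}u_a(x)-c_o(A^-(S))-e(S)\,x \tag{4}$$

a *cut line* of $S$. If $f$ is a balanced flow of value $y$, summing (2) over $S$ gives $e(S)y=f(A^+(S))-f(A^-(S))$. Hence

$$\ell(y)=\sum_{a\in A^+(S)}\big(u_a(y)-f(a)\big)+\sum_{a\in A^-(S)}\big(f(a)-c_o(a)\big)\ \ge\ 0. \tag{5}$$

Thus $\ell(y)$ is the total slack of $f$ in a certain set of constraints.

**PROPOSITION 2.** *Given $y\ge b_o$, one maximum flow computation, taking $O(T(n,m))$ time, yields either a balanced flow of value $y$ or a cut line $\ell_y$ with $\ell_y(y)<0$. In the latter case,*

$$\ell_y(y)\le\ell(y)\quad\text{for every cut line }\ell. \tag{6}$$

(Proof) Give each arc $a$ the capacity

$$w(a)=\min\{c^o(a),\alpha(a)y+\beta(a)\}-c_o(a)\ge0,$$

and put $b=ye-\partial c_o$. Add a source $s'$ with an arc $(s',v)$ of capacity $b(v)$ whenever $b(v)>0$. Add a sink $t'$ with an arc $(v,t')$ of capacity $-b(v)$ whenever $b(v)<0$. Since $b(V)=0$, the two groups of new arcs have the same total capacity $B$.

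The cut with source side $S\cup\{s'\}$ has capacity $B+w(A^+(S))-b(S)$. By (4), $w(A^+(S))-b(S)$ is the least value at $y$ of a cut line of $S$. So the maximum flow value is $B+\min_\ell\ell(y)$, by Theorem 1.

If this value is $B$, a maximum flow $g$ saturates all new arcs, and $c_o+g|_A$ is a balanced flow of value $y$. Otherwise it is less than $B$. A minimum cut then gives $\ell_y$, on choosing for each leaving arc the upper bound that is smaller at $y$. $\square$

To *test* $y$ means to carry out this computation. For $y<b_o$, the test returns nothing. We call $y$ *high* if its test returns a line of negative slope, and we then write

$$\ell_y(x)=q(y)\,\big(r(y)-x\big),\qquad q(y)>0,\quad r(y)<y.$$

**PROPOSITION 3.** *Let $(P)$ be feasible. Then $y$ is high if and only if $y>f^*$, and in that case $f^*\le r(y)<y$.*

(Proof) If $y>f^*$, the test returns a line, and $\ell_y(y)<0\le\ell_y(f^*)$ by (5). So its slope is negative. Conversely, if $y$ is high, then $\ell_y(f^*)\ge0$ gives $f^*\le r(y)<y$. $\square$

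## 3. Algorithms for the Maximum Balanced Flow Problem

Each of the following algorithms solves $(P)$ on its own.

### 3.1 Algorithm under Assumption (R)

**Algorithm I:**

*Step 1:* Put $L=0$ and $U=mc^*+1$.

*Step 2:* While $U-L>1/\theta^2$, test $y=(L+U)/2$. Put $U=y$ if $y$ is high, and $L=y$ otherwise.

*Step 3:* If $U$ is high and the test of $r(U)$ returns a balanced flow, output that flow. Otherwise report that $(P)$ is infeasible.

### 3.2 Algorithm for Real Data

**Algorithm II:**

*Step 1:* Test $y=mc^*+1$. If it is not high, go to Step 3.

*Step 2:* Repeat the following round $3m+1$ times.

- (2.1) Test $r=r(y)$. If a balanced flow is returned, output it and stop. If $r$ is not high, go to Step 3.
- (2.2) Put $h=-\ell_r(r)$ and test $z=r-2h/q(y)$. Replace $y$ by $z$ if $z$ is high, and by $r$ otherwise.

*Step 3:* Report that $(P)$ is infeasible.

## 4. The Validity and Complexity

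If $(P)$ is infeasible, no test returns a flow, so both algorithms answer correctly. It remains to treat feasible problems and to count the tests.

**PROPOSITION 4 (Nakayama's bound).** *Under (R), Algorithm I solves $(P)$ with at most $\lceil\log_2((mc^*+1)\theta^2)\rceil+2$ maximum flow computations. In particular, it runs within the time (1).*

(Proof) The count holds because each test in Step 2 halves $U-L$. It implies (1), since $\log\theta\le m\log\eta^*$ and $\log m\le nm$.

By (4), a cut line has an integral constant term, and its slope is a multiple of $1/\theta$ that is at least $-1$. So for every high $y$, the zero $r(y)$ is a fraction with denominator $\theta q(y)\in\{1,\dots,\theta\}$. Two distinct such fractions differ by at least $1/\theta^2$.

Let $(P)$ be feasible. By Proposition 3, $L\le f^*<U$ holds throughout. Thus $U$ is high in Step 3, and $x=r(U)\ge f^*$. If $x>f^*$, then $x$ is high too, and

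$$L\le f^*\le r(x)<r(U)<U.$$

The two zeros then differ by less than $1/\theta^2$, which is impossible. Hence $x=f^*$, and its test returns an optimal flow. $\square$

This completes the first proof of (1). The second uses neither (R) nor Proposition 4.

**PROPOSITION 5.** *Let $(P)$ be feasible. If (2.2) replaces $y$ by $y'$, then $\ell_y(f^*)>0$ and $\ell_{y'}(f^*)\le\frac12\ell_y(f^*)$.*

(Proof) Both $y$ and $r$ are high, so $q=q(y)$, $d=r-f^*$ and $h$ are positive. We have $\ell_y(f^*)=qd$.

Suppose that $z$ is high. By (6) at $r$,

$$-h\le\ell_z(r)=\ell_z(z)-q(z)\frac{2h}{q}<-q(z)\frac{2h}{q}.$$

So $q(z)<q/2$. Since $f^*\le r(z)<z<r$, we get $\ell_z(f^*)=q(z)(r(z)-f^*)\le qd/2$.

Suppose that $z$ is not high. Then $z\le f^*$, that is, $h\ge qd/2$. The affine function $\ell_r-\ell_y$ equals $-h$ at $r$, and by (6) it is nonnegative at $y>r$. It is therefore increasing, and is at most $-h$ at $f^*<r$. Hence $\ell_r(f^*)\le qd-h\le qd/2$. $\square$

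**PROPOSITION 6.** *For real data, Algorithm II solves $(P)$ with at most $6m+3$ maximum flow computations. Its running time is $O(m\,T(n,m))$, which under (R) is within (1).*

(Proof) Step 1 makes one test and each round makes at most two, which gives the count.

Let $(P)$ be feasible. By Proposition 3, $y$ is always high and $r\ge f^*$. Each round either has $r=f^*$ and outputs an optimal flow, or has $r>f^*$ and enters (2.2). So it suffices to show that (2.2) is entered at most $3m$ times.

Let $y_1,\dots,y_k$ be the successive values of $y$ on entering (2.2), and put $D_i=\ell_{y_i}(f^*)$. By Proposition 5, these numbers are positive and $D_{i+1}\le D_i/2$. Hence

$$D_i>D_{i+1}+\dots+D_k\qquad(1\le i\le k). \tag{7}$$

Fix an optimal flow. By (5), $D_i$ is its total slack in a set $C_i$ of constraints. Slacks are nonnegative, so (7) shows that $C_i$ is not contained in $C_{i+1}\cup\dots\cup C_k$. Thus each $C_i$ contains a constraint that occurs in no later set. There are $3m$ constraints, so $k\le3m$. $\square$

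Under (R), the tested numbers have polynomial length in both algorithms. Each is a bisection point of $[0,mc^*+1]$, an endpoint of it, or the result of a fixed number of operations on the coefficients of at most two cut lines.

**EXAMPLE:** Take three parallel arcs from $s$ to $t$, with the triples $(c_o(a),\,c^o(a),\,\alpha(a)y+\beta(a))$ equal to

$$(1,\,2,\,y/2),\qquad(0,\,3,\,y/3),\qquad(0,\,6,\,y/3).$$

Here $mc^*+1=19$ and $\theta=18$. After 13 bisections, Algorithm I has $6<U\le6+1/324$ and $\ell_U(x)=2-x/3$. It tests $r(U)=6$ and outputs the optimal flow $(2,2,2)$.

Algorithm II starts with $\ell_{19}(x)=11-x$. At $r=11$ it finds the line $5-2x/3$, so $h=7/3$ and $z=19/3$. This $z$ is high, with line $2-x/3$, and the second round stops at $f^*=6$.
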